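\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,framed,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Q}{\mathcal Q}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\res}{res}
\begin{document}

\title{Sharp Convergence Rates of ADMM-based Bilevel Descent Aggregation for Sparse Hyperparameter Selection}
\author{Claude}
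\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In bilevel hyperparameter selection, the training problem is often replaced by $J$ steps of an algorithm. Xiao, Liu, Li and Ding proposed such an algorithm, ADMM-BDA, for nonsmooth convex training problems with many solutions. Their main theorem states, without a rate, that the optimal value and the minimizers of the resulting surrogate converge. We show that this statement needs a correction: it fails on a Lasso instance unless the constraint set is kept in the primal subproblem. With that correction we prove it without smoothness of the upper level and without an upper bound on the step sizes. We then make it quantitative. For piecewise linear-quadratic training losses, a quadratic validation loss and suitable step sizes, the error of the optimal value is $O(1/J)$ for Lasso-type penalties and $O(J^{-1/2})$ for an elastic net whose ridge weight may vanish. Both orders are attained. We also improve the residual bound, uniform in the hyperparameter, from $O(J^{-1/8}\sqrt{\ln J})$ to $O(J^{-1/2})$ in general and to the exact order $1/J$ for these models.
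\end{abstract}

\begin{IEEEkeywords}
Bilevel programming; Hyperparameter selection; Bilevel descent aggregation; ADMM; Convergence rate; Error bound.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{} sparse vector is commonly estimated from noisy linear measurements $b\in\R^m$ by solving
\begin{equation}\label{LL}
\min_{x\in\X}\ \G(x,\lambda):=\Q(Ax-b)+\sum_{i=1}^r\lambda_i\cR_i(x).
\end{equation}
Here $\X\subset\R^n$ is compact and convex, and the loss $\Q$ and the penalties $\cR_i$ are real-valued convex functions. The solution set $\V(\lambda)$ need not be a singleton. Selecting the weights by a validation loss $\F$ leads to the bilevel problem
\begin{equation}\label{BL}
\varphi^*:=\min_{\lambda\in\Lambda}\varphi(\lambda),\qquad \varphi(\lambda):=\min_{x\in\V(\lambda)}\F(x,\lambda).
\end{equation}
In practice one runs $J$ steps of an inner algorithm, obtains a point $x^J(\lambda)$, and minimizes the surrogate $\varphi_J(\lambda):=\F(x^J(\lambda),\lambda)$. The question is how well this solves \eqref{BL}.

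Franceschi et al.\ \cite{FFS} proved $\inf\varphi_J\to\varphi^*$ under the lower-level singleton assumption. Liu et al.\ \cite{LMY} removed that assumption by bilevel descent aggregation (BDA), which mixes an upper-level gradient step into each inner step. The result was extended to nonexpansive inner maps in \cite{LLZ}. Xiao, Liu, Li and Ding \cite{XLLD} combined BDA with the alternating direction method of multipliers (ADMM). They take a smooth convex $\F$ and upper-level steps $s_j=s/(j+1)$ with $s$ small. Their main result \cite[Theorem 4]{XLLD} asserts that $\inf\varphi_J\to\varphi^*$ and that limit points of surrogate minimizers solve \eqref{BL}. It rests on a residual bound of order $J^{-1/8}\sqrt{\ln J}$, uniform in $\lambda$ \cite[Theorem 2]{XLLD}.

Rates are known for neighboring questions. Hierarchical problems without a hyperparameter are treated in \cite{SS,CMS}. Hypergradient errors for contractive inner maps are bounded in \cite{GFPS}, and the cost of finding stationary points of smooth surrogates in \cite{ZR}. The last iterate of plain ADMM has residual $O(J^{-1/2})$ \cite{HY}, and this is tight when the instance may depend on $J$ \cite{CSY}. Residual bounds for perturbed nonexpansive iterations are given in \cite{BCP}. None of these works bounds $\inf\varphi_J-\varphi^*$ for a family of nonsmooth lower levels with nonunique solutions. Rates at each fixed $\lambda$ do not suffice for this, because their constants may blow up as $\lambda$ varies and $\varphi$ may be discontinuous.

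In this paper we correct and strengthen the theorem of \cite{XLLD}. It is false as stated (Proposition \ref{counter}). We repair the algorithm by keeping the constraint $x\in\X$ in the $x$-subproblem. For coercive models such as those of \cite{XLLD}, this changes nothing once $\X$ is large enough, so our results then cover the original algorithm (Proposition \ref{orig}). Our main result, Theorem \ref{main}, gives the conclusions of \cite[Theorem 4]{XLLD} for nonsmooth $\F$ and every $s>0$. It also gives a polynomial rate for all semialgebraic data, with more slowly decaying steps. For a quadratic $\F$, a piecewise linear-quadratic $\Q$ and $s_j=s/(j+1)$ with $s$ large enough, it yields
\[
|\inf\varphi_J-\varphi^*|=\begin{cases}O(J^{-1})&\text{for polyhedral penalties, and for the elastic net with a positive ridge weight},\\ O(J^{-1/2})&\text{for the elastic net when the ridge weight may vanish}.\end{cases}
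\]
Neither exponent can be improved for this algorithm. Theorem \ref{resid} replaces the uniform residual bound by $O(J^{-1/2})$ in general, and by $O(J^{-1})$ for these models and all separable ones.

The difficulty is that ADMM-BDA averages only one block of the ADMM state, so the theory of nonexpansive maps does not apply. It also adds perturbations that are not summable. We rewrite it as a proximal point iteration with $\epsilon$-subgradients, in the sense of \cite{BIS}, and pay for the errors with an energy. This energy is a discrete relative of the gap functions in \cite{Fuk,HS}. Lemma \ref{drift}, which prevents the perturbations from accumulating, is inspired by results on products of projections onto finitely many subspaces \cite{Mes,KKM,GT}; it is proved here from scratch. The qualitative passage from inner convergence to \eqref{BL} follows \cite{LMY,LLZ}.

Section \ref{pre} collects the tools. Section \ref{alg} presents the algorithm and the counterexample. Section \ref{conv} contains the analysis, Section \ref{ex} shows sharpness, and Section \ref{con} concludes.

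\section{Preliminaries}\label{pre}
We write $\Pi_S$ for the projection onto $S$, $\delta_S$ for its indicator, and $\prox_f(u)=\arg\min_x\{f(x)+\frac12\|x-u\|^2\}$. Put
\[
\cR_\lambda:=\textstyle\sum_i\lambda_i\cR_i+\delta_\X,\qquad \gap(x,\lambda):=\G(x,\lambda)-\min_\X\G(\cdot,\lambda).
\]
The gap is continuous on $\X\times\Lambda$, and its zero set is $\gph\V:=\{(x,\lambda):\lambda\in\Lambda,\ x\in\V(\lambda)\}$. We use three classical facts.
\begin{itemize}
\item \emph{Hoffman} \cite{Hof}. The distance to a nonempty polyhedron $\{x:Bx\le h\}$ is at most a constant times $\|(Bx-h)_+\|$.
\item \emph{Robinson} \cite{Rob}. Let the graph of a set-valued map $S$ be a finite union of polyhedra. Then there is $C$ such that, for all small $u$, every point of $S(u)$ lies within $C\|u\|$ of a point of $S(0)$.
\item \emph{\L ojasiewicz} \cite[Corollary 2.6.7]{BCR}. Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, with $f=0$ wherever $g=0$. Then $|f|\le C|g|^\gamma$ for some $C,\gamma>0$. In particular, such functions are H\"older continuous.
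\end{itemize}

We call \eqref{LL} a \emph{polyhedral-ridge model} if $\X$ and $\Lambda$ are polytopes, $\Q$ is piecewise linear-quadratic (PLQ), $\cR_1,\dots,\cR_{r-1}$ are polyhedral, and $\cR_r=\frac12\|\cdot\|^2$. This covers the elastic net with the squared, $\ell_1$, $\ell_\infty$ or Huber loss. Taking $\lambda_r=0$ on $\Lambda$ gives the Lasso and its weighted and fused variants.

In such a model write $\cR_i(x)=\max_k\{\ip{c_{ik},x}+d_{ik}\}$ for $i<r$. A \emph{pattern} $\pi$ selects a nonempty index set $I_i$ for each $i<r$ and a subset of the inequalities defining $\X$. Let $X_\pi$ be the polytope of points of $\X$ at which everything selected is active. Let $N_\pi(\lambda)$ be the sum of $\sum_{i<r}\lambda_i\conv\{c_{ik}:k\in I_i\}$ and the cone generated by the selected outer normals. Then
\begin{equation}\label{pat}
\partial\cR_\lambda(x)=\lambda_rx+\bigcup\{N_\pi(\lambda):x\in X_\pi\}.
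\end{equation}
The set $\{(\lambda,g):\lambda\ge0,\ g\in N_\pi(\lambda)\}$ is a finitely generated cone, hence a polyhedron. Let $L_\pi$ be the subspace orthogonal to the selected normals and to all $c_{ik}-c_{ik'}$ with $k,k'\in I_i$. Differences of points of $X_\pi$ lie in $L_\pi$, and differences of points of $N_\pi(\lambda)$ lie in $L_\pi^\perp$.

A family of closed proper convex functions has \emph{finite type} if for each $t>0$ there is a finite set $\mathcal H$ of symmetric matrices $0\preceq H\preceq I$ such that
\[
\prox_{tf}(u)-\prox_{tf}(u')\in\conv\{H(u-u'):H\in\mathcal H\}
\]
for all $u,u'$ and all $f$ in the family.

\begin{lemma}\label{type}
The following families have finite type: (a) all coordinatewise separable functions on a given $\R^n$; (b) a single convex PLQ function; (c) the family $\{\cR_\lambda\}_{\lambda\in\Lambda}$ of a polyhedral-ridge model.
\end{lemma}
\begin{proof}
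(a) Each coordinate of the proximal map is a nondecreasing $1$-Lipschitz function of one variable. Take the diagonal $0$--$1$ matrices.

(b) The proximal map is piecewise affine \cite[Proposition 12.30]{RW}. It is the nonexpansive gradient of a convex function, so its full-dimensional pieces have symmetric matrices $0\preceq H\preceq I$. Cut $[u,u']$ into segments that each lie in one piece.

(c) By \eqref{pat}, the graph of $\prox_{t\cR_\lambda}$ is the union of the polyhedra $\{(u,x):x\in X_\pi,\ u\in(1+t\lambda_r)x+tN_\pi(\lambda)\}$. On each of them $x-x'=\Pi_{L_\pi}(u-u')/(1+t\lambda_r)$. Cut the segment again, and let $\mathcal H$ consist of $0$ and all $\Pi_{L_\pi}$.
\end{proof}

\section{ADMM-BDA for solving \eqref{BL}}\label{alg}
We keep the parameters $\sigma,\eta,\zeta>0$ and $\mu\in(0,1)$ of \cite{XLLD}, and set $\tau:=1/(\sigma\zeta)$ and $\theta:=1-\mu$. The operator called $\mathcal S$ there equals $I/\tau$.

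\begin{framed}
\noindent\textbf{Algorithm: inner loop of ADMM-BDA.} Given $\lambda$ and a fixed start $(x^0,y^0,z^0)$ with $x^0\in\X$, repeat for $j=0,1,\dots$
\begin{align}
y^{j+1}&=\prox_{\Q/(\sigma+\sigma\eta)}\big((Ax^j-b+z^j/\sigma+\eta y^j)/(1+\eta)\big),\label{y}\\
z^{j+1}&=z^j+\sigma(Ax^j-y^{j+1}-b),\label{z}\\
x_l^{j+1}&=\prox_{\tau\cR_\lambda}\big(x^j-\tau A^\top(2z^{j+1}-z^j)\big),\label{xl}\\
x_u^{j+1}&=x^j-\tau s_jf^j,\qquad f^j\in\partial_x\F(x^j,\lambda),\notag\\
x^{j+1}&=\Pi_\X(\mu x_u^{j+1}+\theta x_l^{j+1}).\label{agg}
\end{align}
\end{framed}
The subgradient $f^j$ is chosen by any fixed rule, and it is the gradient when $\F$ is differentiable. For smooth $\F$ the only difference from \cite{XLLD} is that $\cR_\lambda$ in \eqref{xl} contains $\delta_\X$. For a box and separable penalties, this amounts to clipping the usual proximal step. We call the version without $\delta_\X$ the \emph{original algorithm}.

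\begin{proposition}\label{counter}
There is a Lasso instance satisfying the assumptions of \cite[Theorem 4]{XLLD} on which the original algorithm, from a suitable start, has $\inf\varphi_J=0$ for all $J$, while $\varphi^*=5$.
\end{proposition}
\begin{proof}
Take $A=(5,-14)$, $b=0$, $\Q(y)=y^2/2$, $\cR_1=\|\cdot\|_1$, $\Lambda=\{1\}$ and
\[
\X=\{x\in[-4,4]^2:-4x_1+13x_2\le1\},\qquad x^0=(3,1),\qquad \F(x,\lambda)=\tfrac12\|x-x^0\|^2.
\]
The only lower-level solution is $0$, an interior point of $\X$, so $\varphi^*=5$. Let $\zeta>\|A\|^2$, $\sigma=1/\zeta$ and $y^0=z^0=1$, with $\eta,\mu,s_j$ arbitrary. Since $Ax^0=1$, we get $y^1=z^1=1$. Soft thresholding of $x^0-A^\top=(-2,15)$ gives $x_l^1=(-1,14)$, and $x_u^1=x^0$. The aggregate is $x^0+\theta(-4,13)$. The vector $(-4,13)$ is an outer normal of $\X$ at $x^0$, so $x^1=x^0$. Hence the iteration never moves.
\end{proof}

The argument of \cite{XLLD} breaks in the use of its Lemma IV.2. The map $x^j\mapsto x_l^{j+1}$ is treated as one fixed operator whose fixed points are the lower-level solutions, but it changes with $z^j$ and $z^{j+1}$. A new proof is therefore needed even when the projection is inactive.

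\section{Convergence analysis}\label{conv}
The following assumptions are in force unless stated otherwise.
\begin{assumption}
The sets $\X$ and $\Lambda\subset\R^r_+$ are nonempty, compact and convex. The functions $\Q$ and $\cR_i$ are real-valued and convex.
\end{assumption}
\begin{assumption}\label{aF}
The function $\F$ is continuous on $\X\times\Lambda$ and convex in $x$. The subgradients $f^j$ are bounded uniformly in $j$ and $\lambda$.
\end{assumption}
\begin{assumption}\label{as}
We have $\zeta>\theta\|A\|^2$. The steps $s_j>0$ are nonincreasing and tend to $0$, and $(j+1)s_j$ is nondecreasing.
\end{assumption}
An $L$-smooth $\F\ge F_0$, as used in \cite{XLLD}, satisfies Assumption \ref{aF} because $\|\nabla_x\F\|^2\le2L(\F-F_0)$. Assumption \ref{as} allows $s_j=s(j+1)^{-\alpha}$ for all $s>0$ and $\alpha\in(0,1]$. It implies
\begin{equation}\label{steps}
s_j\ge\frac{s_0}{j+1},\qquad s_j\le s_i\le\frac{j+1}{i+1}\,s_j\quad(i\le j).
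\end{equation}
The letters $c,C$ denote positive constants that may change from line to line. They never depend on the iteration index. They do not depend on $\lambda$, except in Proposition \ref{fixed}.

The optimality conditions of \eqref{y} and \eqref{xl} read
\begin{align*}
q^{j+1}&:=z^{j+1}-\sigma\eta(y^{j+1}-y^j)\in\partial\Q(y^{j+1}),\\
g^{j+1}&:=(x^j-x_l^{j+1})/\tau-A^\top(2z^{j+1}-z^j)\in\partial\cR_\lambda(x_l^{j+1}).
\end{align*}
For $j\ge1$ define
\[
\res_j:=\|g^j+A^\top z^j\|+\|q^j-z^j\|+\|Ax_l^j-y^j-b\|+\|x^{j-1}-x_l^j\|+\|x^j-x_l^j\|.
\]
The fourth term is the residual of \cite{XLLD}. The first three measure the value at $(x_l^j,y^j,z^j)$ of the Karush--Kuhn--Tucker (KKT) operator
\[
\D_\lambda(x,y,z):=\big(\partial\cR_\lambda(x)+A^\top z,\ \partial\Q(y)-z,\ b-Ax+y\big).
\]
By Fenchel duality, its zero set is $\Omega=\{(x,Ax-b,z):x\in\V(\lambda),\ z\in Z\}$, where $Z$ is the dual solution set. Since $\Q$ is finite, $\Omega$ is nonempty, compact, convex and bounded uniformly in $\lambda$. Put
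\[
M:=\begin{pmatrix}I/(\theta\tau)&0&A^\top\\0&\sigma\eta I&0\\A&0&I/\sigma\end{pmatrix},\qquad \A:=M^{-1}\D_\lambda,\qquad Nh:=M^{-1}(h/\tau,0,Ah).
\]
We have $M\succ0$ because $\zeta>\theta\|A\|^2$. \emph{From now on triples carry the inner product defined by $M$}, while single blocks keep the Euclidean one. Then $\A$ is maximal monotone. Its resolvent $T=(I+\A)^{-1}$ consists of the steps \eqref{y}--\eqref{xl} with $\tau$ replaced by $\theta\tau$.

We separate the two directions that are mixed in $x^j$. Let $p^0=x^0$ and
\[
p^{j+1}:=\mu p^j+\theta x_l^{j+1}\in\X,\qquad w^j:=p^j-x^j,\qquad h^j:=\mu x^j+\theta x_l^{j+1}-x^{j+1},
\]
so that $w^{j+1}=\mu w^j+h^j$. Set $\omega^j:=(p^j,y^j,z^j)$ and $\xi^j:=-Nw^j$. For $j\ge1$ set
\begin{gather*}
a^j:=M^{-1}(g^j+A^\top z^j,\ q^j-z^j,\ b-Ap^j+y^j),\\
\epsilon_j:=\cR_\lambda(p^j)-\cR_\lambda(x_l^j)-\ip{g^j,p^j-x_l^j}\ge0,\qquad W_j:=\|a^j\|^2+2\theta\epsilon_j.
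\end{gather*}

\begin{lemma}\label{struct}
We have, for $j\ge0$ in \eqref{H1} and $j\ge1$ in \eqref{H2} and \eqref{H3},
\begin{gather}
\omega^{j+1}=\omega^j+\xi^j-a^{j+1},\label{H1}\\
\ip{a^j-a,\omega^j-\omega}\ge-\epsilon_j\quad\text{whenever }a\in\A(\omega),\label{H2}\\
\ip{a^{j+1}-a^j,\omega^{j+1}-\omega^j}\ge\theta(\epsilon_{j+1}/\mu-\epsilon_j).\label{H3}
\end{gather}
Relations \eqref{H1} and \eqref{H3} alone imply
\begin{equation}\label{E}
W_{j+1}+\tfrac12\|a^{j+1}-a^j\|^2+\tfrac{2\theta^2}{\mu}\epsilon_{j+1}\le W_j+2\|\xi^j\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Delta$ denote the increment from $j$ to $j+1$. We have $x^j-x_l^{j+1}=-\Delta p/\theta-w^j$ and $y^{j+1}+b=A(p^j-w^j)-\Delta z/\sigma$. Hence
\[
-Ma^{j+1}=\big(\Delta p/(\theta\tau)+A^\top\Delta z+w^j/\tau,\ \sigma\eta\Delta y,\ A\Delta p+\Delta z/\sigma+Aw^j\big),
\]
which is \eqref{H1}. Let $a\in\A(x,y,z)$ come from $g\in\partial\cR_\lambda(x)$ and $q\in\partial\Q(y)$. The linear part of $\D_\lambda$ is skew, so
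\begin{equation}\label{skew}
\ip{a^j-a,\omega^j-\omega}=\ip{g^j-g,p^j-x}+\ip{q^j-q,y^j-y}.
\end{equation}
The last term is nonnegative. The other is at least $-\epsilon_j$, because $g^j$ is an $\epsilon_j$-subgradient of $\cR_\lambda$ at $p^j$. This proves \eqref{H2}.

In the same way, the left side of \eqref{H3} is at least $\theta\ip{g^{j+1}-g^j,x_l^{j+1}-p^j}$. Put $B:=\cR_\lambda(p^j)-\cR_\lambda(x_l^{j+1})-\ip{g^{j+1},p^j-x_l^{j+1}}$. The $\epsilon_j$-subgradient inequality gives
\[
\ip{g^j,x_l^{j+1}-p^j}\le\cR_\lambda(x_l^{j+1})-\cR_\lambda(p^j)+\epsilon_j=\ip{g^{j+1},x_l^{j+1}-p^j}-B+\epsilon_j.
\]
Convexity on the segment $[p^j,x_l^{j+1}]$ gives $\epsilon_{j+1}\le\mu B$, and \eqref{H3} follows. By \eqref{H1}, twice the left side of \eqref{H3} equals $\|a^j\|^2-\|a^{j+1}\|^2-\|\Delta a\|^2+2\ip{\Delta a,\xi^j}$. Young's inequality and $1/\mu=1+\theta/\mu$ now give \eqref{E}.
\end{proof}

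\begin{lemma}\label{bounds}
The sequences $\omega^j,q^j,g^j,W_j$ are bounded uniformly in $j$ and $\lambda$. Moreover
\[
\|h^j\|+\|w^j\|+\|\xi^j\|\le Cs_j,\qquad \res_j\le C(\|a^j\|+s_j),\qquad \gap(x^j,\lambda)\le C\res_j.
\]
\end{lemma}
\begin{proof}
Fix $q_0\in\partial\Q(0)$. Put $u=Ax^j-b$, which is bounded, and $B_j=\frac{\sigma\eta}2\|y^j\|^2+\frac1{2\sigma}\|z^j-q_0\|^2$. From \eqref{z} and the definition of $q^{j+1}$,
\[
B_{j+1}-B_j=\ip{q^{j+1}-q_0,u-y^{j+1}}+\sigma\eta\ip{\Delta y,u}-\tfrac{\sigma\eta}2\|\Delta y\|^2-\tfrac\sigma2\|u-y^{j+1}\|^2.
\]
For every unit vector $e$, convexity gives $\ip{q^{j+1}-q_0,u+e-y^{j+1}}\le\Q(u+e)-\Q(0)-\ip{q_0,u+e}\le C$. So the first term is at most $C-\|q^{j+1}-q_0\|$. If $B_{j+1}>B_j$, then $q^{j+1}$, $\Delta y$ and $y^{j+1}$ are therefore bounded, and so are $z^{j+1}$ and $B_{j+1}$. Thus $B_j\le\max\{B_0,C\}$. The remaining sequences are bounded by their definitions.

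Since $\mu x^j+\theta x_l^{j+1}\in\X$, step \eqref{agg} gives $\|h^j\|\le\mu\tau s_j\|f^j\|$. By \eqref{steps}, $\|w^j\|\le Cs_j\sum_{i<j}\mu^{j-1-i}(j-i+1)\le Cs_j$. The vectors $x_l^j-p^{j-1}$ and $x_l^j-p^j$ are fixed multiples of $p^j-p^{j-1}$. So \eqref{H1} and the definition of $a^j$ give the bound on $\res_j$.

Finally, put $b'=Ax_l^j-y^j$ and $e'=g^j+A^\top q^j$. Then
\begin{equation}\label{pert}
x_l^j\in\arg\min_x\{\Q(Ax-b')+\cR_\lambda(x)-\ip{e',x}\},\qquad \|b'-b\|+\|e'\|\le C\res_j.
\end{equation}
Finite convex functions are Lipschitz on bounded sets. Hence this objective differs from $\G(\cdot,\lambda)$ by at most $C\res_j$ on $\X$, and $\gap(x^j,\lambda)\le\gap(x_l^j,\lambda)+C\res_j\le C\res_j$.
\end{proof}

\begin{lemma}\label{fejer}
Let $\tilde\omega^j:=\omega^j+\xi^j/\theta$. For $\bar\omega=(\bar x,\bar y,\bar z)\in\Omega$ put $\Gamma_j:=\ip{q^j-\bar z,y^j-\bar y}\ge0$. Then
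\begin{equation}\label{Fej}
\begin{aligned}
\|\tilde\omega^{j+1}-\bar\omega\|^2\le{}&\|\tilde\omega^j-\bar\omega\|^2-\tfrac12\|a^{j+1}\|^2-2\Gamma_{j+1}+2\epsilon_{j+1}\\
&-\tfrac2\theta\ip{h^j,(x^j-\bar x)/\tau+A^\top(z^j-\bar z)}+C(\|w^j\|^2+\|h^j\|^2).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{H1} and $w^{j+1}=\mu w^j+h^j$, we have $(\tilde\omega^{j+1}-\bar\omega)+a^{j+1}=(\tilde\omega^j-\bar\omega)-Nh^j/\theta$. Square both sides. On the left, \eqref{skew} gives $\ip{a^{j+1},\omega^{j+1}-\bar\omega}\ge\Gamma_{j+1}-\epsilon_{j+1}$, and $\frac2\theta|\ip{a^{j+1},\xi^{j+1}}|\le\frac12\|a^{j+1}\|^2+C\|w^{j+1}\|^2$. On the right, use $\ip{Nh,(x,y,z)}=\ip{h,x/\tau+A^\top z}$ and $\|\tilde\omega^j-(x^j,y^j,z^j)\|\le C\|w^j\|$.
\end{proof}

Inequality \eqref{E} allows $W_j$ to grow at every step. The next lemma shows that, when finitely many linear maps govern $\A$, the total growth is of the same order as the growth in one step.

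\begin{lemma}\label{drift}
Let $\A$ be any maximal monotone operator on a Euclidean space of dimension $d$. Let $\mathcal B$ be a finite set of linear maps with $\ip{Bu,u}\ge\|Bu\|^2$, and suppose that
\begin{equation}\label{sec}
a-a'\in\conv\{B(\omega-\omega'+a-a'):B\in\mathcal B\}\quad\text{whenever }a\in\A(\omega),\ a'\in\A(\omega').
\end{equation}
Consider sequences that satisfy \eqref{H1}--\eqref{H3}, $\epsilon_j\ge0$ and $\|\xi^j\|\le\beta$ for all $j\ge k$, where $\beta>0$. Then
\[
W_J+c\|a^J-a^k\|^2\le W_k+C\beta^2\qquad(J\ge k),
\]
where $c$ and $C$ depend only on $\mathcal B$ and $\mu$.
\end{lemma}
\begin{proof}
\emph{Step 1: an exact residual.} Fix an integer $\kappa\ge1/\theta$. By Minty's theorem there is $v^j$ with $v^j\in\A(\omega^j-\kappa v^j)$. Relation \eqref{H2} gives $\kappa\ip{a^j-v^j,v^j}\ge-\epsilon_j$, so
\begin{equation}\label{d1}
\|v^j\|^2+\|a^j-v^j\|^2\le\|a^j\|^2+2\epsilon_j/\kappa\le W_j.
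\end{equation}

\emph{Step 2: a converse.} Let $i=j+2\kappa$ and suppose $W_i>W_j$. Summing \eqref{E} from $j$ to $i-1$ bounds $\epsilon_i$ and each $\|a^{l+1}-a^l\|^2$, $j\le l<i$, by $C\beta^2$. By \eqref{H1}, the vector $e:=\omega^i-\omega^j+2\kappa a^i$ then has norm at most $C\beta$. Put $u=a^i-v^j$. Applying \eqref{H2} at time $i$ to the pair $(\omega^j-\kappa v^j,v^j)$ gives $\ip{u,e-\kappa a^i-\kappa u}\ge-\epsilon_i$. Thus
\[
\|a^i\|^2-\|v^j\|^2\le2\ip{u,a^i}\le2\epsilon_i/\kappa+\|e\|^2/(2\kappa^2)\le C\beta^2.
\]
Hence, for a suitable $\rho=C\beta\ge\beta$ and all $j\ge k$,
\begin{equation}\label{d2}
W_{j+2\kappa}\le\max\{W_j,\ \|v^j\|^2+\rho^2\}.
\end{equation}

\emph{Step 3: a potential.} Let $\mathcal L$ consist of the whole space and all intersections of kernels of members of $\mathcal B$. This family is finite. Seminorms with the same null space are equivalent, so there is $\chi\ge1$ with
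\begin{equation}\label{chi}
\dist(u,L\cap\ker B)\le\chi\big(\dist(u,L)+\|Bu\|\big)\qquad(L\in\mathcal L,\ B\in\mathcal B).
\end{equation}
Put $K=9\kappa\chi$, $\rho_L=K^{\operatorname{codim}L}\rho$ and
\[
\Psi(v):=\max_{L\in\mathcal L}\{\|\Pi_Lv\|^2+\rho_L^2\}.
\]
Then $\|v\|^2+\rho^2\le\Psi(v)\le\|v\|^2+K^{2d}\rho^2$. We claim that
\begin{equation}\label{d3}
\Psi(v^{j+1})\le\max\{\Psi(v^j),\ W_{j+1}\}.
\end{equation}
Write $v=v^{j+1}$ and $D=v^j-v$. Let $L$ attain the maximum at $v$, and put $\ell=\Pi_Lv$ and $t=\rho_L\ge\beta$. Then $\Psi(v)\le\|v\|^2+t^2$. Comparing $L$ with the whole space, and with any $L'\in\mathcal L$ strictly contained in $L$, gives
\begin{equation}\label{sep}
\|v-\ell\|\le t,\qquad \dist(v,L')\ge\sqrt{K^2-1}\,t\ge(K-1)t.
\end{equation}

If $\|a^{j+1}-v\|\ge t$, then $\Psi(v)\le W_{j+1}$ by \eqref{d1}. Otherwise \eqref{H1} gives $\omega^j-\omega^{j+1}=v+e$ with $\|e\|\le2t$. The graph points of Step 1 at times $j$ and $j+1$ then differ by $(v+e-\kappa D,\ D)$. Monotonicity yields $\ip{D,v}\ge\kappa\|D\|^2-2t\|D\|$. If $\|D\|\ge2t$, this is nonnegative, and $\Psi(v^j)\ge\|v+D\|^2\ge\|v\|^2+4t^2\ge\Psi(v)$.

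It remains to treat $\|D\|<2t$. Put $u=v+e-(\kappa-1)D$, so that $\|u-v\|\le2\kappa t$ and $\|u-\ell\|\le3\kappa t$. By \eqref{sec}, $D$ is a convex combination of the vectors $Bu$. We show $\ip{\ell,Bu}\ge0$ for each $B$.
\begin{itemize}
\item If $L\subset\ker B$, then $\ip{Bu,u+\alpha\ell}\ge0$ for all real $\alpha$. Hence $\ip{\ell,Bu}=0$.
\item Otherwise \eqref{sep} gives $\dist(u,L\cap\ker B)\ge(K-1-2\kappa)t\ge6\kappa\chi t$. By \eqref{chi}, $\|Bu\|\ge3\kappa t$. Hence $\ip{\ell,Bu}\ge\|Bu\|^2-3\kappa t\|Bu\|\ge0$.
\end{itemize}
So $\ip{\ell,D}\ge0$ and $\|\Pi_Lv^j\|=\|\ell+\Pi_LD\|\ge\|\ell\|$. This proves \eqref{d3}.

\emph{Step 4: conclusion.} Let $U=W_k+4\kappa\beta^2+K^{2d}\rho^2$. By \eqref{E} and \eqref{d1}, we have $W_j\le U$ for $k\le j<k+2\kappa$, and $\Psi(v^k)\le U$. Induction with \eqref{d2} and \eqref{d3} gives $W_j\le U$ and $\Psi(v^j)\le U$ for all $j\ge k$. Thus $W_J\le W_k+C_0\beta^2$.

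For any vector $e$, the hypotheses remain true when $(\A,a^j,\xi^j,\beta)$ is replaced by $(\A-e,\ a^j-e,\ \xi^j-e,\ \beta+\|e\|)$. The bound just proved then gives
\[
W_J+2\ip{e,a^k-a^J}\le W_k+2C_0\beta^2+2C_0\|e\|^2.
\]
Take $e=(a^k-a^J)/(2C_0)$.
\end{proof}

\begin{theorem}\label{resid}
For all $J\ge1$ and $\lambda\in\Lambda$:
\begin{enumerate}
\item[(a)] $\sqrt{W_J}+\res_J+\gap(x^J,\lambda)\le C\sqrt{s_J}$.
\item[(b)] If $\{\Q\}$ and $\{\cR_\lambda\}_{\lambda\in\Lambda}$ have finite type, the right side can be replaced by $Cs_J$. This applies to all polyhedral-ridge models, and to all separable losses and penalties on a box.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{bounds} it suffices to bound $W_J$ for large $J$.

(a) Choose $k$ with $J-k=\min\{\lfloor J/2\rfloor,\lceil1/s_J\rceil\}$. By \eqref{steps}, $c\le(J-k)s_J\le C$, and $s_j\le2s_J$ for $k\le j\le J$. Summing \eqref{E} over $k\le j<J$ gives $\sum\epsilon_{j+1}\le C$. Summing \eqref{Fej} then gives $\sum\|a^{j+1}\|^2\le C$. So $W_i\le Cs_J$ for some $i\in(k,J]$. By \eqref{E}, $W_J\le W_i+C(J-k)s_J^2\le Cs_J$.

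(b) The resolvent $T$ uses one proximal map of $\Q$ and one of $\cR_\lambda$. Replace them by symmetric matrices $0\preceq H,H'\preceq I$, replace $b$ by $0$, and call the resulting linear map $T_{H,H'}$. Such matrices are resolvents of maximal monotone relations. Hence $T_{H,H'}$ is again a resolvent in the metric $M$, and $B=I-T_{H,H'}$ satisfies $\ip{Bu,u}\ge\|Bu\|^2$. The map $T_{H,H'}$ is affine in each of $H$ and $H'$. Also, $a\in\A(\omega)$ means $a=(I-T)(\omega+a)$. So the finite type property gives \eqref{sec} with a finite set $\mathcal B$ independent of $\lambda$.

Let $1\le k\le j\le J$ with $k<J$. Apply Lemma \ref{drift} from $k$ to $j$ and from $j$ to $J$, and use \eqref{E} at time $J-1$. This gives
\[
c\big(\|a^J-a^j\|^2+\epsilon_J\big)\le W_k-W_J+Cs_k^2.
\]
By \eqref{H1} and boundedness, the mean of $a^{k+1},\dots,a^J$ has norm at most $C/(J-k)+Cs_k$. Consequently $W_J\le C_1(W_k-W_J)+C(s_k^2+(J-k)^{-2})$, which we rewrite as
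\[
W_J\le\vartheta W_k+C\big(s_k^2+(J-k)^{-2}\big),\qquad \vartheta:=C_1/(1+C_1)<1.
\]
Fix $\nu\in(\sqrt\vartheta,1)$ and take $k=\lceil\nu J\rceil$. By \eqref{steps}, $s_k\le s_J/\nu$ and $1/J\le Cs_J$. For large $J$ we get $W_J/s_J^2\le\vartheta\nu^{-2}W_k/s_k^2+C$. So $W_J/s_J^2$ is bounded, by induction. The last sentence of (b) follows from Lemma \ref{type}.
\end{proof}

We next study the upper level at one hyperparameter. Let $\hat\V$ be the set of minimizers of $\F(\cdot,\lambda)$ on $\V=\V(\lambda)$. The data are called \emph{semialgebraic} if $\X,\Lambda,\Q,\cR_i$ and $\F$ are.

\begin{proposition}\label{fixed}
Fix $\lambda\in\Lambda$.
\begin{enumerate}
\item[(a)] We have $\dist(x^j,\hat\V)\to0$ and $\varphi_j(\lambda)\to\varphi(\lambda)$.
\item[(b)] If the data are semialgebraic and $s_j=s(j+1)^{-\alpha}$ with $0<\alpha<1$, then $\varphi_j(\lambda)\le\varphi(\lambda)+Cj^{-\gamma}$ for some $\gamma>0$.
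\item[(c)] For a polyhedral-ridge model with $\F(\cdot,\lambda)$ quadratic, there is $s_*<\infty$, independent of the steps, such that $\lim_j(j+1)s_j>s_*$ implies $\varphi_j(\lambda)\le\varphi(\lambda)+Cs_j$.
\end{enumerate}
\end{proposition}
\begin{proof}
We drop $\lambda$ from the notation. Let $\hat\omega^j=(x_l^j,y^j,z^j)$ and $\delta_j=\dist(\hat\omega^j,\Omega)+\res_j+\res_{j+1}+s_j$. We have $\|\hat\omega^j-T\hat\omega^j\|\le C\res_j$, and $T$ is continuous with fixed point set $\Omega$. So $\delta_j\to0$ by Theorem \ref{resid}. In case (b), $T$ is semialgebraic, and the \L ojasiewicz inequality gives $\delta_j\le Cs_j^{\gamma_0}$ with $\gamma_0>0$. In case (c), Robinson's theorem for $\D_\lambda^{-1}$ gives $\delta_j\le Cs_j$.

Let $U\subset\V$ be nonempty, closed and convex. Let $(\bar x^j,\bar y^j,\bar z^j)$ be the point of $\{(x,Ax-b,z):x\in U,\ z\in Z\}$ nearest to $\tilde\omega^j$, and let $D_j$ be the distance. Since $\|\tilde\omega^j-\hat\omega^j\|\le C\delta_j$,
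\begin{equation}\label{comp}
\|x^j-\bar x^j\|\le C(D_j+\delta_j),\qquad D_j\le C_2\dist(x^j,U)+C\delta_j,
\end{equation}
where $C_2$ depends only on $M$ and $A$.

For $x,x'\in\V$, every $z\in Z$ is a subgradient of $\Q$ at both $Ax-b$ and $Ax'-b$. So $\ip{A(x-x'),z}$ does not depend on $z\in Z$. The squared distance from $\tilde\omega^j$ to $(x,Ax-b,z)\in\Omega$ is therefore a function of $x$ plus a function of $z$. Hence $\bar z^j$ does not depend on $U$. Taking $U=\V$ shows $\|z^j-\bar z^j\|\le C\delta_j$.

The projection \eqref{agg} gives $\ip{h^j-\mu\tau s_jf^j,\ x^{j+1}-\bar x^j}\ge0$, and $\|x^{j+1}-x^j\|\le\delta_j$. Inserting these facts into \eqref{Fej} yields
\begin{equation}\label{K}
D_{j+1}^2\le D_j^2-\tfrac{2\mu}\theta s_j\ip{f^j,x^j-\bar x^j}+2\epsilon_{j+1}+Cs_j\delta_j.
\end{equation}
For $U=\hat\V$ put $E_j=D_j^2+\mu\theta^{-2}W_j$. Convexity of $\F$ and \eqref{E} give
\begin{equation}\label{K2}
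E_{j+1}\le E_j-\tfrac{2\mu}\theta s_j\big(\F(x^j)-\varphi\big)+Cs_j\delta_j.
\end{equation}

(a) Fix $\varepsilon>0$. Recall that $W_j\to0$. By \eqref{comp}, the cluster points of $x^j$ along indices with $E_j\ge\varepsilon$ form a compact, possibly empty, subset of $\V\setminus\hat\V$. So for large $j$, $E_j\ge\varepsilon$ implies $E_{j+1}\le E_j-c_\varepsilon s_j$ with $c_\varepsilon>0$. In all cases $E_{j+1}\le E_j+Cs_j$. Since $\sum s_j=\infty$ and $s_j\to0$, we get $\limsup E_j\le\varepsilon$. Thus $E_j\to0$, and \eqref{comp} gives the claim.

(b) By the \L ojasiewicz inequality, $\F$ is H\"older continuous and $\F(x)-\varphi\ge c\dist(x,\hat\V)^{2d}$ on $\V$ for some $d\ge1$. Apply this at $\Pi_\V(x^j)$, which is within $C\delta_j$ of $x^j$. With \eqref{comp} and $W_j\le Cs_j$, inequality \eqref{K2} becomes
\[
E_{j+1}\le E_j-cs_jE_j^d+Cs_j^{1+\gamma_1}
\]
for some $\gamma_1>0$. Choose $\nu\in(0,1)$ with $\nu d<\gamma_1$ and $\alpha(1+\nu d)<1$. Put $e_j=Bs_j^\nu$ with $B\ge1$, so that $e_{j+1}\ge e_j-e_j/(j+2)$. There is $j_0$, independent of $B$, such that
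\[
Cs_j^{1+\gamma_1}+e_j/(j+2)\le\min\{e_j/2,\ cs_j(e_j/2)^d\}\qquad(j\ge j_0).
\]
Treating $E_j\le e_j/2$ and $E_j>e_j/2$ separately shows that $E_j\le e_j$ implies $E_{j+1}\le e_{j+1}$. Choose $B$ with $E_{j_0}\le e_{j_0}$. Then $E_j=O(s_j^\nu)$, and the claim follows from \eqref{comp} and H\"older continuity.

(c) Here $\V$ is a polytope, being the solution set of a convex PLQ problem, and $\epsilon_{j+1}+s_j\delta_j\le Cs_j^2$. Fix $x^*\in\hat\V$ and write $\F(x)=\varphi+\ip{f^*,x-x^*}+\frac12\|P(x-x^*)\|^2$. The linear term is nonnegative on $\V$. Let $U^*$ be the face of $\V$ on which it vanishes. Then $\hat\V=\{x\in U^*:Px=Px^*\}$. Hoffman's bound and the boundedness of $\V$ give
\begin{equation}\label{growth}
\F(x)-\varphi\ge c\dist(x,\hat\V)^2,\qquad \ip{f^*,x-x^*}\ge c\dist(x,U^*)\qquad(x\in\V).
\end{equation}
We apply both at $\Pi_\V(x^j)$, which is within $Cs_j$ of $x^j$.

For $U=\hat\V$, relations \eqref{comp}, \eqref{K} and \eqref{growth} give $D_{j+1}^2\le(1-c_*s_j)D_j^2+Cs_j^2$, with $c_*>0$ independent of the steps. Let $s_*=2/c_*$. For large $j$ we have $c_*s_j\le1$ and, by \eqref{steps}, $s_{j+1}\ge(1-c_*s_j/2)s_j$. The bound $D_j^2\le Bs_j$ then passes from $j$ to $j+1$ whenever $B\ge2C/c_*$. Hence $\dist(x^j,\hat\V)^2\le Cs_j$.

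Now take $U=U^*$. By (a), $f^j\to f^*$. So \eqref{comp} and \eqref{growth} give $\ip{f^j,x^j-\bar x^j}\ge cD_j-Cs_j$ for large $j$. After renaming $c$, \eqref{K} reads $D_{j+1}^2\le D_j^2-4cs_jD_j+Cs_j^2$. Distinguishing whether $2cD_j\ge Cs_j$, we obtain a constant $B$ with
\[
D_{j+1}\le\max\{D_j-cs_j,\ Bs_{j+1}\}.
\]
Since $\sum s_j=\infty$, the bound $D_j\le Bs_j$ holds for arbitrarily large $j$. It then persists, because $B(s_j-s_{j+1})\le cs_j$ for large $j$. Thus $\dist(x^j,U^*)\le Cs_j$, and
\[
\F(x^j)-\varphi\le\|f^*\|\dist(x^j,U^*)+\tfrac12\|P\|^2\dist(x^j,\hat\V)^2\le Cs_j.\qedhere
\]
\end{proof}

A lower bound on $\inf\varphi_J$ must hold for all $\lambda$ at once. The constant in an error bound for $\V(\lambda)$ need not be uniform, so we let $\lambda$ move as well.

\begin{proposition}\label{joint}
In a polyhedral-ridge model, $\dist((x^j,\lambda),\gph\V)\le C(\res_j+\lambda_r)$. If $\lambda_r>0$ and $x(\lambda)$ is the unique lower-level solution, then also $\|x^j-x(\lambda)\|+\|x_l^j-x(\lambda)\|\le C\res_j/\lambda_r$.
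\end{proposition}
\begin{proof}
It suffices to treat $x_l^j$. Let $\lambda^\circ$ be $\lambda$ with its last entry set to $0$, and define
\[
S(e,t):=\{(x,\lambda)\in\X\times\Lambda:\lambda_r=t,\ e\in\D_{\lambda^\circ}(x,y,z)\text{ for some }y,z\}.
\]
By the description \eqref{pat} and the PLQ property of $\Q$, the graph of $S$ is a finite union of polyhedra. Also $S(0,0)\subset\gph\V$. The pair $(x_l^j,\lambda)$ lies in $S(e,\lambda_r)$ for some $e$ with $\|e\|\le C(\res_j+\lambda_r)$. Robinson's theorem gives the first bound when $\res_j+\lambda_r$ is small. Otherwise the bound holds because $\X\times\Lambda$ is bounded.

Now let $t=\lambda_r>0$. Let $x[b']$ be the lower-level solution for the data $b'$. By \eqref{pert} and strong convexity, $\|x_l^j-x[b']\|\le C\res_j/t$. Since $t$ is bounded, it remains to prove $\|x[b']-x[b]\|\le C\|b'-b\|/\sqrt t$.

Parametrize $z\in\partial\Q(y)$ by $y=\prox_\Q(v)$ and $z=v-y$. Fix a pattern $\pi$ and a piece on which $\prox_\Q$ is affine, with matrix $H$. The triples $(b',x,v)$ that solve the KKT system with this pattern and piece form a polyhedron. The projections of these finitely many polyhedra cover the data space. So we may cut $[b,b']$ into segments and compare two triples in the same polyhedron. Their differences satisfy
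\[
\Delta x\in L_\pi,\qquad t\Delta x+A^\top(I-H)\Delta v\in L_\pi^\perp,\qquad A\Delta x-H\Delta v=\Delta b.
\]
These are the optimality conditions, with multiplier $(I-H)\Delta v$, of the convex problem
\[
\min\big\{\tfrac t2\|u\|^2+\tfrac12\ip{u',H(I-H)u'}:\ u\in L_\pi,\ Au-Hu'=\Delta b\big\}.
\]
Its feasible point of least norm has norm at most $C\|\Delta b\|$, since there are finitely many pairs $(L_\pi,H)$. Hence $t\|\Delta x\|^2\le C\|\Delta b\|^2$. Take square roots and sum over the segments.
\end{proof}

We can now state the main theorem. The set $\gph\V$ is compact, so \eqref{BL} has a nonempty set $\mathrm{Sol}$ of optimal pairs $(x,\lambda)$.

\begin{theorem}\label{main}
Let $\lambda^J\in\Lambda$ satisfy $\varphi_J(\lambda^J)\le\inf_\Lambda\varphi_J+1/J$.
\begin{enumerate}
\item[(a)] Every limit point of $(x^J(\lambda^J),\lambda^J)$ lies in $\mathrm{Sol}$, and $\inf_\Lambda\varphi_J\to\varphi^*$.
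\item[(b)] If the data are semialgebraic and $s_j=s(j+1)^{-\alpha}$ with $0<\alpha<1$, then for some $\gamma>0$
\[
\big|\inf_\Lambda\varphi_J-\varphi^*\big|+\dist\big((x^J(\lambda^J),\lambda^J),\mathrm{Sol}\big)\le CJ^{-\gamma}.
\]
\item[(c)] Consider a polyhedral-ridge model in which $\F$ is Lipschitz on $\X\times\Lambda$ and quadratic in $x$. There is $s_*<\infty$, independent of the steps, such that $\lim_j(j+1)s_j>s_*$ implies
\[
-C\sqrt{s_J}\le\inf_\Lambda\varphi_J-\varphi^*\le Cs_J.
\]
If in addition $\lambda_r=0$ throughout $\Lambda$, or $\lambda_r>0$ throughout $\Lambda$, then $|\inf_\Lambda\varphi_J-\varphi^*|\le Cs_J$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\lambda^*$ be optimal in \eqref{BL}. Since $\inf\varphi_J\le\varphi_J(\lambda^*)$, Proposition \ref{fixed} at $\lambda^*$ gives $\limsup_J\inf\varphi_J\le\varphi^*$. It also gives the upper bounds on $\inf\varphi_J-\varphi^*$ in (b) and (c).

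(a) By Theorem \ref{resid}, every limit point has zero gap. It therefore lies in $\gph\V$ and has value at least $\varphi^*$. Its value is also at most $\limsup\varphi_J(\lambda^J)\le\varphi^*$. By compactness, $\varphi_J(\lambda^J)\to\varphi^*$.

(b) The \L ojasiewicz inequality on $\X\times\Lambda$ gives $(\varphi^*-\F)_+\le C\gap^{\gamma'}$ and $\dist(\cdot,\mathrm{Sol})\le C(\gap+|\F-\varphi^*|)^{\gamma'}$ for some $\gamma'>0$. Combine these with Theorem \ref{resid}(a).

(c) For every $\lambda$, the Lipschitz property, Proposition \ref{joint} and Theorem \ref{resid}(b) give
\[
\varphi^*-\varphi_J(\lambda)\le C\dist\big((x^J(\lambda),\lambda),\gph\V\big)\le C\min\{s_J+\lambda_r,\ s_J/\lambda_r\}.
\]
The minimum is always $O(\sqrt{s_J})$. It is $O(s_J)$ if $\lambda_r$ vanishes or is bounded away from zero.
\end{proof}

In (c), the steps $s_j=s/(j+1)$ with $s>s_*$ give the rates announced in the introduction. The steps $s_j=s\ln(j+2)/(j+1)$ require no knowledge of $s_*$ and lose only a logarithm. Part (b) covers the unsquared $\ell_2$ loss and the group Lasso, with an unspecified exponent.

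We finally show that the correction is inactive for large $\X$. The hypotheses below hold for all the elastic-net models of \cite{XLLD} when $0\notin\Lambda$.

\begin{proposition}\label{orig}
Suppose that $\Q(y)\le C(1+\|y\|^2)$ and that each $\G(\cdot,\lambda)$ is coercive on $\R^n$. Let $\F\ge F_0$ be continuous on $\R^n\times\Lambda$, and convex and $L$-smooth in $x$. Under Assumption \ref{as}, there is a ball containing all unconstrained lower-level solutions with the following property. Whenever $\X$ contains it, both the original and the corrected algorithm generate the same iterates as for $\X=\R^n$, for every $\lambda\in\Lambda$.
\end{proposition}
\begin{proof}
Run the algorithm with $\X=\R^n$. It suffices to bound $x^j$ and $x_l^j$ uniformly. Lemmas \ref{struct} and \ref{fejer} use no boundedness and remain valid, now with $h^j=\mu\tau s_jf^j$.

Write $\G_{b'}$ for the objective with data $b'$. For each $\lambda_0$ there is a sphere about $0$ on which $\G_{b'}(\cdot,\lambda)\ge\G_{b'}(0,\lambda)+1$ for all $(b',\lambda)$ near $(b,\lambda_0)$. By convexity and the compactness of $\Lambda$,
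\begin{equation}\label{coer}
\G_{b'}(x,\lambda)\ge c\|x\|-C\qquad(\lambda\in\Lambda,\ b'\text{ near }b).
\end{equation}
In particular, KKT points $\bar\omega$ exist and are uniformly bounded.

Put $E_j=\|\tilde\omega^j-\bar\omega\|^2+c_1W_j+c_2\|w^j\|^2$, with first $c_1$ and then $c_2$ large. Combine \eqref{Fej}, \eqref{E} and $\|w^{j+1}\|^2\le\mu\|w^j\|^2+\|h^j\|^2/\theta$. With $Y_j:=W_{j+1}+\Gamma_{j+1}+\|w^j\|^2+\|h^j\|^2$, this gives
\[
E_{j+1}\le E_j-\tfrac12Y_j+Cs_j^2\|f^j\|^2-\tfrac{2\mu}\theta s_j\ip{f^j,x^j-\bar x+\tau A^\top(z^j-\bar z)}.
\]
We have $\ip{f^j,x^j-\bar x}\ge\F(x^j,\lambda)-C\ge\|f^j\|^2/(2L)-C$. By Young's inequality, the last two terms total at most $Cs_j(1+\|z^j\|^2)$ for large $j$.

Convexity gives $\ip{q^{j+1},u}\le\Q(\bar y+u)-\Q(\bar y)+\Gamma_{j+1}$ for all $u$. Taking for $u$ a small multiple of $q^{j+1}$ shows $\|q^{j+1}\|^2\le C(1+\Gamma_{j+1})$. Also $\|z^j-q^{j+1}\|^2\le C\|\omega^{j+1}-\omega^j\|^2\le CY_j$. Hence $E_{j+1}\le E_j-Y_j/4+Cs_j$ for all $j\ge j_0$, with $j_0$ independent of $\lambda$.

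Suppose $E_{j+1}>E_j$ for such a $j$. Then $Y_j\le Cs_j$. Put $b'=Ap^{j+1}-y^{j+1}$ and $e'=g^{j+1}+A^\top q^{j+1}$, so that $\|b'-b\|+\|e'\|\le C\sqrt{s_j}$. The vector $e'$ is an $\epsilon_{j+1}$-subgradient of $\G_{b'}(\cdot,\lambda)$ at $p^{j+1}$. Thus $\G_{b'}(p^{j+1},\lambda)\le C+\|e'\|\|p^{j+1}\|$. After enlarging $j_0$, \eqref{coer} bounds $p^{j+1}$, and then $y^{j+1}$, $q^{j+1}$, $z^{j+1}$ and $E_{j+1}$.

It follows that $E_j\le\max\{E_{j_0},C\}$ for $j\ge j_0$. The first $j_0$ steps map bounded sets to bounded sets, uniformly in $\lambda$. So $p^j$ and $w^j$ are uniformly bounded, and hence so are $x^j$ and $x_l^j$.
\end{proof}

\section{Evaluation of the Rates on Explicit Instances}\label{ex}
The instances below are polyhedral-ridge models with $\Q(y)=y^2/2$, $\cR_1=\|\cdot\|_1$, $\cR_2=\frac12\|\cdot\|^2$ and $\X=[-1,1]^n$. In the first two, the parameters and steps are arbitrary subject to Assumption \ref{as}.

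\subsection{The order $s_J$ is attained by the Lasso}
Let $n=1$, $A=1$, $b=0$, $\Lambda=\{(1,0)\}$ and $\F=\frac12(x-1)^2$. The only KKT point is the origin, so $(x^j,y^j,z^j)\to0$. For large $j$, soft thresholding gives $x_l^{j+1}=0$, and
\[
x^{j+1}=\mu x^j+\mu\tau s_j(1-x^j)\ge\mu x^j+\mu\tau s_j/2.
\]
Thus $x^J\ge\mu\tau s_J/2-C\mu^J\ge cs_J$ for large $J$. The residual, the gap and $\varphi^*-\inf\varphi_J=x^J-(x^J)^2/2$ are all at least $cs_J$. So Theorem \ref{resid}(b) and the last bound of Theorem \ref{main}(c) are exact in order.

\subsection{The order $\sqrt{s_J}$ is attained by the elastic net}
Let $n=2$, $A=(1,1)$, $b=1$, $\Lambda=\{(1-t,t):0\le t\le\frac12\}$ and $\F=\frac12(x_1-x_2-1)^2$. The lower-level solution is $\frac t{2+t}(1,1)$, so $\varphi\equiv\frac12$.

Take $t=K\sqrt{s_J}$. For $J/2\le j\le J$, Proposition \ref{joint} and Theorem \ref{resid}(b) place $x^j$ and $x_l^j$ within $Cs_J/t=Ct/K^2$ of this solution. Fix $K$ large and then let $J$ be large. All coordinates of these points then lie in $(0,t)$, so the constraint $x\in\X$ and the kinks of the $\ell_1$ norm are inactive. With $\rho=\theta\tau t/(1+\tau t)$, the difference $d_j=x_1^j-x_2^j$ satisfies
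\[
d_{j+1}=(1-\rho)d_j+2\mu\tau s_j(1-d_j)\ge(1-\rho)d_j+\mu\tau s_J\qquad(J/2\le j<J).
\]
By \eqref{steps}, $\rho J\ge c\sqrt J$. Hence $d_J\ge\mu\tau s_J/\rho-Ce^{-c\sqrt J}\ge c\sqrt{s_J}$ for large $J$. It follows that $\varphi^*-\inf\varphi_J\ge d_J/2\ge c\sqrt{s_J}$.

\subsection{A threshold on the steps is needed}
Let $n=2$, $A=0$, $\Lambda=\{(0,0)\}$, $x^0=(0,1)$ and $\F=\frac12(x_1^2+\varepsilon x_2^2)$ with $0<\varepsilon<1$. Take $s_j=s/(j+1)$ with $\tau s<1$, as required in \cite{XLLD}. Then $x_2^{j+1}=(1-\mu\tau\varepsilon s_j)x_2^j$. So $\inf\varphi_J-\varphi^*$ has exact order $J^{-2\mu\tau\varepsilon s}$, and the exponent is below $2\varepsilon$. No fixed polynomial rate is therefore possible under the step restriction of \cite{XLLD}.

\section{Conclusion}\label{con}
ADMM-BDA is consistent for \eqref{BL} once the constraint set is kept in its primal subproblem, and this needs neither a smooth upper level nor small steps. For polyhedral-ridge models with a quadratic validation loss and suitable steps, the worst-case error of the optimal value has exact order $1/J$ for Lasso-type penalties and $J^{-1/2}$ for the full elastic net. The constants depend on the data and may grow quickly with the dimension. As in \cite{LMY,LLZ,XLLD}, the theorem concerns near-global minimizers of $\varphi_J$; it does not address the cost of finding them.

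\end{document}
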